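# Attention under Bounded Key–Query Similarity: When Is Sampling Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Token eviction replaces the KV cache of an attention head by a small weighted subset. Chen, Feng, Indyk, Kapralov, Kochetkova and Prokhorov studied this problem when all key–query cosine similarities lie in $[a,b]$. For constant error $\varepsilon$ and dimension $d=\omega(\log n)$, they showed that the optimal size is $\min\{n,e^{\kappa R^2}\}$ up to a factor $e^{o(R^2)}$, where $\kappa=\min\{b-a,(1+b)/2\}$ and $R^2$ is the scale of the logits. We determine how the size depends on $\varepsilon$ and $d$. For $\varepsilon\ge d^{-1/2}$ and long contexts it is $\varepsilon^{-2}e^{\kappa R^2-\Theta(R^4/d)}$ up to constant factors. At higher accuracy the problem splits into two regimes. For narrow intervals, sampling stays optimal down to almost exponentially small error, even against arbitrary data structures. For wide intervals, sampling is polynomially suboptimal, and the correct dependence on the error is $\varepsilon^{-p^*}$ for a universal constant $1.11<p^*<1.36$.

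## 1 Introduction

An attention head stores keys $k_1,\dots,k_n\in\mathbb R^d$ with $\|k_i\|\le r_k$ and values $v_1,\dots,v_n\in\mathbb R^d$ with $\|v_i\|\le1$. To save memory, a query-oblivious eviction algorithm keeps a random set $I\subseteq[n]$ with weights $w_i>0$. The true and estimated outputs at a query $q$ are
$$
\operatorname{Attn}(q)=\frac{\sum_{i=1}^n e^{\langle k_i,q\rangle/\sqrt d}v_i}{\sum_{i=1}^n e^{\langle k_i,q\rangle/\sqrt d}},
\qquad
\widehat{\operatorname{Attn}}(q)=\frac{\sum_{i\in I}w_ie^{\langle k_i,q\rangle/\sqrt d}v_i}{\sum_{i\in I}w_ie^{\langle k_i,q\rangle/\sqrt d}}.
$$

We work in the model of Chen et al. [3], which reflects the small cosine similarities seen in trained transformers. Keys and queries are nonzero. A query is *admissible* if $\|q\|\le r_q$ and its cosine similarity with every key lies in $[a,b]$. Each fixed admissible query must satisfy
$$
\Pr\big[\|\widehat{\operatorname{Attn}}(q)-\operatorname{Attn}(q)\|\le\varepsilon\big]\ge 2/3. \tag{1}
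$$
Let $\mathbf{OPT}$ be the least worst-case number of tokens with which (1) can be met, and put
$$
R^2=\frac{r_kr_q}{\sqrt d},\qquad \kappa=\min\Big\{b-a,\frac{1+b}2\Big\}.
$$

The main theorem of [3] says that, for constant $\varepsilon$ and $d=\omega(\log n)$,
$$
\Omega\big(\min\{n,e^{\kappa R^2}\}\,e^{-o(R^2)}\big)\le\mathbf{OPT}\le O\big(\min\{n,e^{\kappa R^2}\}\big).
$$
The upper bound samples $O(e^{\kappa R^2}/\varepsilon^2)$ tokens independently. Three questions remain.

1. Is the factor $e^{-o(R^2)}$ real, and how large is it?
2. Is the factor $\varepsilon^{-2}$ necessary? Without the similarity assumption, discrepancy methods replace it by about $\sqrt d/\varepsilon$ [4, 10].
3. Can summaries other than weighted subsets escape the lower bound?

### 1.1 Our results

The answer to the second question depends on the interval.

**Definition 1 (Sampling and balancing regimes).** Let $-1\le a<b<1$. The pair $(a,b)$ is in the *sampling regime* if $b-a<\frac{1+b}2$, and in the *balancing regime* if $b-a>\frac{1+b}2$.

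The balancing regime is governed by one constant. Write $s_1(T)\ge s_2(T)\ge\cdots$ for the singular values of a matrix $T$, and $\|T\|_p=(\sum_js_j(T)^p)^{1/p}$.

**Definition 2 (The exponent $p^*$).** A *kernel of width $w$* is a finite matrix $T_{ij}=\alpha_i\beta_je^{\langle y_i,x_j\rangle}$, where $\alpha_i,\beta_j>0$ and the vectors, of any dimension, satisfy $\|x_j+y_i\|^2\le4w$ for all $i,j$. Let $p^*$ be the infimum of all $p\ge1$ such that
$$
\|T\|_p^p\le e^{w}\,s_1(T)^p\quad\text{for every $w\ge0$ and every kernel $T$ of width $w$.} \tag{2}
$$

**Theorem 3.** *Fix $-1\le a<b\le1$ and $\eta\in(0,1)$. There are $c,C>0$, depending only on $a,b,\eta$, such that the following holds for all $n$, $R>0$, $\varepsilon\in(0,1/2]$ and $d\ge\max\{2,R^2\}$. Put $\Lambda=1/(d\varepsilon^2)$.*

1. *For every pair $(a,b)$, if $\Lambda\le1$ then*
$$
c\min\big\{n,\ \varepsilon^{-2}e^{\kappa R^2-CR^4/d}\big\}\ \le\ \mathbf{OPT}\ \le\ C\min\big\{n,\ \varepsilon^{-2}e^{\kappa R^2-cR^4/d}\big\}. \tag{3}
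$$
2. *In the sampling regime, (3) holds whenever $\log\Lambda\le cR^2/\log(2+R^2)$.*
3. *In the balancing regime, if $0\le\log\Lambda\le cR^2$ and $n\ge100de^{R^2}$, then*
$$
c\,d\,\Lambda^{p^*/2-\eta}e^{\kappa R^2-CR^4/d}\ \le\ \mathbf{OPT}\ \le\ C\,d\,\Lambda^{p^*/2+\eta}e^{\kappa R^2-cR^4/d}.
$$
*Here $d\Lambda^{p^*/2}=d^{1-p^*/2}\varepsilon^{-p^*}$, and $1.11<p^*<1.36$.*

*All the lower bounds also hold for the number of bits stored by any data structure satisfying (1).*

For $d\ge R^4$, Items 1 and 2 give $\mathbf{OPT}=\Theta(\min\{n,e^{\kappa R^2}/\varepsilon^2\})$. For large $n$ and the stated ranges of $\varepsilon$, the theorem says exactly when the sample size $e^{\kappa R^2}/\varepsilon^2$ is optimal up to a constant. The condition is $d=\Omega(R^4)$ in the sampling regime, and $d=\Omega(R^4+\varepsilon^{-2})$ in the balancing regime. When $d=\Theta(R^2)$, the true exponent is strictly smaller than $\kappa$.

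Item 1 implies the lower bound of [3]. Indeed, $\mathbf{OPT}$ is nondecreasing in $R$, so we may replace $R^2$ by $\min\{R^2,2\kappa^{-1}\log n\}$, which is $o(d)$ when $d=\omega(\log n)$.

Item 2 needs some restriction on $\varepsilon$: by Theorem 4 below, sampling is suboptimal for every $(a,b)$ once $\Lambda$ is large and $\log\Lambda\ge4R^2$. We do not determine the value of $p^*$, and the upper bound in Item 3 comes with no bound on running time.

### 1.2 Related work

**Worst-case space complexity.** Haris and Onak [5], Kochetkova et al. [8] and Chen et al. [2] study streaming attention without a similarity assumption. For centered keys, Liberty, Andoni and Kleiner [10] and Cohen [4] give nearly optimal coresets that hold for all queries at once. Items 2 and 3 show that the natural analogue of their bounds, $\sqrt d\,e^{\kappa R^2}/\varepsilon$, is false in both of our regimes.

| Reference | Setting | Size for large $n$ |
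|---|---|---|
| [4] | centered keys, all queries | $O\big(e^{R^2}\sqrt{d\log(2+R^2)}/\varepsilon\big)$ |
| [3] | any $[a,b]$ | $O(e^{\kappa R^2}/\varepsilon^2)$ |
| [3] | any $[a,b]$, $d=\omega(\log n)$ | $\Omega\big(e^{\kappa R^2-O(R^2\sqrt{\log n/d})}\big)$ |
| **Items 1, 2** | $\varepsilon\ge d^{-1/2}$, or sampling regime | $\varepsilon^{-2}e^{\kappa R^2-\Theta(R^4/d)}$ |
| **Item 3** | balancing regime | $d\,(\varepsilon\sqrt d)^{-p^*\pm2\eta}e^{\kappa R^2-\Theta(R^4/d)}$ |

**Techniques.** From [3] we take the sampling lemma, which follows the sensitivity framework [9], the grouping of vectors by norm, and the shift-and-pad embedding of hard instances. Using one token per value coordinate appears in [5, 8, 10]. Bounding a trace through the rank of an entrywise polynomial is Alon's method [1]. Haverbeck et al. [7] bound the compression error for a known query distribution by a spectral tail. We use their theorem, and supply the worst-case bound on the spectrum.

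## 2 Sampling regime

From now on $\rho=R^2$ and $L=\kappa\rho$. We rescale so that keys and queries lie in the unit ball and the logits are $\rho\langle k_i,q\rangle$. The vector of attention weights is $P(q)=(P_i(q))_i$. Implicit constants depend only on $a,b,\eta$. This section proves Items 1 and 2, and only Section 2.2.2 restricts $(a,b)$.

### 2.1 Upper bound

The constant $(1+b)/2$ enters through the following observation.

**Lemma 1 (Norm classes).** *The keys and the admissible queries can each be split into $O(1)$ classes with the following property. For each pair of classes there is $\alpha>0$ such that, for all $k,q$ in these classes, $x=\alpha\sqrt\rho\,k$ and $y=\sqrt\rho\,q/\alpha$ satisfy $\|x+y\|^2\le2(1+b)\rho$.*

The *sensitivity* of token $i$ is $\sigma_i=\sup_qP_i(q)$, taken over admissible queries.

**Lemma 2 (Total sensitivity in dimension $d$).** *If $d\ge L$, then $\sum_i\sigma_i=O\big(e^{L-L^2/(36d)}\big)$.*

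Both lemmas are proved in Appendix B. By [3, Lemma 3], sampling $\lceil96\varepsilon^{-2}\sum_i\sigma_i\rceil$ tokens in proportion to their sensitivities, and reweighting, achieves (1). This proves the upper bound in (3) for every $(a,b)$ and every $\varepsilon$.

### 2.2 Lower bound

All our lower bounds use one counting lemma, proved in Appendix C. It says that a summary must be large if the signs of the outputs reveal many independent directions of a random value assignment.

**Lemma 3 (Sign recovery).** *Fix $N$ keys. Let $q$ be uniform on a finite list of admissible queries, and let $\gamma$ be an independent standard Gaussian vector. Let $v(\gamma)\in[-1,1]^N$. Let $\theta_q$ be unit vectors, indexed by the list, with $\mathbb E\,\theta_q\theta_q^\top\preceq \mathrm{Id}/r$, where $1\le r\le N$. Suppose that*
$$
\Pr\big[\operatorname{sgn}\langle\theta_q,\gamma\rangle\cdot\langle P(q),v(\gamma)\rangle\ge\Delta\big]\ge0.95. \tag{4}
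$$
*Let $D\in[d]$ and $n\ge100DN$. Assume that either $\varepsilon\le\Delta/(10\sqrt D)$, or $D=1$ and $\varepsilon\le0.9\Delta$. Then $\mathbf{OPT}=\Omega(Dr/\log(2N/r))$, and every data structure satisfying (1) stores $\Omega(Dr)$ bits.*

**Easy cases.** We may assume $n\ge100$. One key with value $\operatorname{sgn}\gamma$ satisfies the lemma with $N=r=\Delta=1$, which gives the bound $\Omega(\min\{n,d,\varepsilon^{-2}\})$. All three items assume $\Lambda\le e^\rho$, since we take $c\le1$. So for any constant $C_0$ this bound suffices if $L\le C_0$. It also suffices if $d\le C_0\rho$, by taking $C\ge2C_0$.

In all lower bounds we therefore assume $L\ge C_0$ and $d\ge C_0\rho$. We first fix a small absolute constant $\delta>0$, and then take $C_0$ large and $c$ small.

**Embedding.** Suppose that vectors $x_i,y_j\in\mathbb R^{d-3}$ and a number $\beta$ satisfy
$$
\|x_i\|^2,\|y_j\|^2\le\rho-|\beta|,\qquad a\rho\le\langle x_i,y_j\rangle+\beta\le b\rho. \tag{5}
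$$
As in [3], append $\sqrt{|\beta|}$ to each $x_i$ and $\operatorname{sgn}(\beta)\sqrt{|\beta|}$ to each $y_j$. Pad the norms to $\sqrt\rho$, using one new coordinate for the $x_i$ and another for the $y_j$, and divide by $\sqrt\rho$. This gives unit keys and admissible unit queries with logits $\langle x_i,y_j\rangle+\beta$.

#### 2.2.1 Construction for Item 1

Put $B=\lfloor d/(2L)\rfloor\ge8$ and $\Gamma=16L^2/d\le L/4$. For $\ell\le L$, identify a word in $[B]^\ell$ with its indicator vector in $\{0,1\}^{\ell B}$. This uses at most $d/2$ coordinates. If a uniform letter $\xi$ is independent of a set $S$ of at most two letters, then
$$
\mathbb E\,e^{\mathbf 1[\xi\in S]}\le1+\frac{2(e-1)}B\le e^{4/B},\qquad\text{and}\qquad\frac{4\ell}B\le\Gamma. \tag{6}
$$
Choosing words at random, we conclude that for every $G\le\delta e^{\ell-\Gamma}$ there are words $\xi_1,\dots,\xi_G$ with
$$
\frac1G\sum_gU_g\le\delta,\qquad\text{where }\ U_g=\sum_{g'\ne g}e^{\langle\xi_g,\xi_{g'}\rangle-\ell}. \tag{7}
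$$
The construction in [3] controls the largest cross inner product. Here we control only an exponential average, which is what reduces the loss to $\Gamma$.

Take $\ell=\lfloor L\rfloor$, $x_g=y_g=\xi_g$ and $\beta=(b-\kappa)\rho$. Then (5) holds, because $b-\kappa\ge a$ and $\kappa+|b-\kappa|=\max\{b,2\kappa-b\}\le1$. Let $v_g=\operatorname{sgn}\gamma_g$, and let $\theta_g=e_g$ be the standard basis vector. We have $U_g\le0.1$ for at least a $1-10\delta$ fraction of the queries. So Lemma 3 applies with $N=r=G$ and $\Delta=0.8$. Taking first $D$ and then $G$ as large as allowed gives, for every $\varepsilon\le1/2$,
$$
\mathbf{OPT}=\Omega\big(\min\{n,\ \min\{d,\varepsilon^{-2}\}\,e^{L-\Gamma}\}\big). \tag{8}
$$
This proves Item 1.

#### 2.2.2 Construction for Item 2

**Goal.** The $d$ value coordinates account for a factor $d$ out of $\varepsilon^{-2}=d\Lambda$. To gain the other factor, we spread each query evenly over about $\Lambda$ keys, and make these sets of keys nearly uncorrelated. This needs longer query vectors. The sampling regime has room for them, since there $\kappa=b-a$ and $\kappa+|a|=\max\{b,b-2a\}<1$.

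**Construction.** Set
$$
\ell=\lfloor L\rfloor,\qquad h=\lfloor\log_2(\delta\Lambda/2000^2)\rfloor,\qquad A=\lceil h/\delta\rceil,\qquad t=\lceil4\log A\rceil.
$$
We may assume $h\ge1$, since otherwise $\Lambda=O(1)$ and (8) suffices. The hypothesis on $\Lambda$ gives $ht=O(c\rho)$. Hence
$$
ht\le\min\{\ell,(1-\kappa-|a|)\rho\},\qquad A^h\le e^{ht/4}\le e^{L/4}.
$$
If $n<100dA^h$, then (8) already gives $\Omega(n)$. Otherwise, let $G\ge1$ be the largest integer with
$$
N:=GA^h\le\min\{n/(100d),\ \delta2^he^{\ell-\Gamma}\}. \tag{9}
$$

Draw independent uniform words $\xi_g\in[B]^{\ell-ht}$ and $\xi_{g,i,u}\in[B]^t$, for $g\in[G]$, $i\in[h]$ and $u\in[A]$. There is one key for each $(g,z)\in[G]\times[A]^h$. There is one query for each $(g,E)$, where $E=E_1\times\dots\times E_h$ is a product of two-element subsets of $[A]$. Their vectors are
$$
x_{g,z}=(\xi_g,\xi_{g,1,z_1},\dots,\xi_{g,h,z_h}),\qquad y_{g,E}=\max_{z\in E}x_{g,z}\quad\text{(coordinatewise)}.
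$$

**Verifying the inner products.** All inner products lie in $[0,\ell]$. The $2^h$ keys in $\{g\}\times E$, which we call *matching*, have inner product $\ell$ with $y_{g,E}$. All squared norms are at most $\ell+ht\le(1-|a|)\rho$. So (5) holds with $\beta=a\rho$.

**Constructing the values.** Let $\gamma\in\mathbb R^N$ be standard Gaussian, and let $v(\gamma)$ be $\sqrt\delta\,\gamma$ with each coordinate clipped to $[-1,1]$. In Appendix C we verify the hypotheses of Lemma 3 with $r\ge N/2$ and $\Delta=\sqrt\delta\,2^{-h/2}/200$. The choice of $h$ allows $D=d$. Therefore
$$
\mathbf{OPT}=\Omega(dN)=\Omega\big(\min\{n,\ \varepsilon^{-2}e^{L-\Gamma}\}\big),
$$
which proves Item 2.

## 3 Balancing regime

### 3.1 Upper bound

The key step is a bound on the singular values of a kernel. It depends neither on the dimension nor on the size of the matrix.

**Lemma 4 (Bounds on $p^*$).** *Let $p_0=1.3578\ldots$ be the root of $p\sin(\pi/p)=1$ in $(1,2)$. Then $1.11<p^*\le p_0$, and (2) holds for $p=p^*$.*

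The proof treats the softmax temperature as a complex variable and interpolates between a Frobenius bound and a trace-norm bound. By Lemma 1, an attention matrix splits into $O(1)$ kernels of width $(1+b)\rho/2$, so its spectrum decays. Combining this with [7] and the minimax theorem gives the following.

**Theorem 4 (Upper bound, Item 3).** *For every $-1\le a<b\le1$ and every $\Lambda\ge1$,*
$$
\mathbf{OPT}=O\big(d\,\Lambda^{p^*/2}e^{(1+b)\rho/2}\big).
$$

Both proofs are in Appendix D. In the balancing regime, $(1+b)\rho/2=L$. Section 2.1 also gives $\mathbf{OPT}=O(d\Lambda e^{L-L^2/(36d)})$. The geometric mean of the two bounds, with weights $1-\eta$ and $\eta$, proves the upper bound in Item 3.

### 3.2 Lower bound

Conversely, any matrix that violates (2) can be amplified into a hard cache.

**Theorem 5 (Lower bound, Item 3).** *Fix $(a,b)$ in the balancing regime and $1<p<p^*$. There are $c,C>0$ such that, if $0\le\log\Lambda\le c\rho$ and $n\ge100de^\rho$, then*
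$$
\mathbf{OPT}\ge c\,d\,\Lambda^{p/2}e^{L-C\rho^2/d}.
$$
*The same bound holds in bits.*

The proof, in Appendix E, combines a tensor power of the violating matrix with the words from (7). Choosing $p>p^*-2\eta$ completes the proof of Theorem 3.

## 4 Open problems

- What is $p^*$, and can the size in Theorem 4 be attained in polynomial time?
- What is the dependence on $\varepsilon<d^{-1/2}$ on the line $b-a=(1+b)/2$ between the two regimes?
- Can the factor $\log(2+R^2)$ be removed from Item 2?

## A Preliminaries

We use four known results.

**Fact 1 (Covers [6]).** The signs of the functions in an $m$-dimensional vector space, with $\operatorname{sgn}0=1$, form a class of VC dimension at most $m$. Under any probability measure, such a class has a subfamily of size $e^{O(m)}$ that approximates every member up to disagreement probability $0.01$.

**Fact 2 (Gaussian concentration).** If $F_1,\dots,F_M$ are $\lambda$-Lipschitz, mean-zero functions of a standard Gaussian vector, then $\mathbb E\max_iF_i\le\lambda\sqrt{2\log M}$.

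**Fact 3 (Stein interpolation; see [11, Section 3.2]).** Let $X(z)$ be a matrix function that is bounded and continuous on $0\le\Re z\le1$ and holomorphic inside. Suppose $\|X(z)\|_{q_j}\le M_j$ on $\Re z=j$ for $j=0,1$, where $q_0,q_1\ge1$. Then for $\theta\in(0,1)$ and $1/p=(1-\theta)/q_0+\theta/q_1$, we have $\|X(\theta)\|_p\le M_0^{1-\theta}M_1^\theta$.

**Fact 4 (Sparse balancing [7]).** Let $\pi$ be a finitely supported distribution on a Hilbert space, with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $m\ge7$. Some distribution on at most $m$ points of its support has a mean within squared distance $O\big(m^{-1}\sum_{j>m/3}\lambda_j\big)$ of the mean of $\pi$.

## B Proofs from Section 2.1

**Proof of Lemma 1.** Let $\kappa'=(1+b)/2>0$. Split $(0,1]$ into intervals of length at most $\kappa'^2$, and classify vectors by the interval containing their norm. Consider a key class and a query class with right endpoints $s$ and $t$. Take $\alpha=\sqrt{t/s}$, and write $u=\|k\|/s$ and $u'=\|q\|/t$. Then
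$$
\|x+y\|^2=\rho st\,\|k/s+q/t\|^2\le\rho st\big((u-u')^2+4\kappa'uu'\big).
$$
If $st\le\kappa'$, the middle expression is at most $4\kappa'\rho$. Otherwise $s,t>\kappa'$, so $u_0=\min\{u,u'\}\ge1-\kappa'$. The last bracket is then at most $\kappa'(1-u_0)+4\kappa'u_0\le4\kappa'$. ∎

**Proof of Lemma 2.** Choose an admissible query $q_i$ for each $i$, and put $P_{ij}=P_j(q_i)$. It suffices to split the indices into $O(1)$ classes and bound $S=\sum_iP_{ii}$ in each. All sums below run over one class, so $\sum_jP_{ij}\le1$.

*Case $\kappa=b-a$.* Classify the indices by placing $\|k_j\|$ in intervals of length at most $\kappa$. Within a class, let $s$ be an endpoint for which $0\le a(s-\|k_j\|)\le\kappa$ for all $j$. Define
$$
M_{ij}=\rho\big(\langle k_j,q_i\rangle-a\|k_j\|\|q_i\|\big)+\rho a(s-\|k_j\|)(1-\|q_i\|).
$$
The first term lies in $[0,L\|q_i\|]$ and the second in $[0,L(1-\|q_i\|)]$, so $M_{ij}\in[0,L]$. Expanding gives
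$$
M_{ij}=\rho\langle k_j,q_i\rangle+\rho a(s-\|k_j\|-s\|q_i\|).
$$
Hence $P_{ij}=\alpha_i\beta_je^{M_{ij}}$ for some positive $\alpha_i,\beta_j$. Also, each row of $M$ is an affine function of $(k_j,\|k_j\|)\in\mathbb R^{d+1}$.

Let $m=\lfloor L^2/(36d)\rfloor\le d$ and $g(x)=\sum_{l\le m}(x/2)^l/l!$. On $x\ge0$, the function $g(x)e^{-x/2}$ is nonincreasing and lies in $(0,1]$. So the matrix $Z_{ij}=\sqrt{P_{ii}\alpha_i\beta_j}\,g(M_{ij})$ satisfies
$$
\|Z\|_2^2\le\sum_{i,j}P_{ii}P_{ij}\le S,\qquad
\operatorname{tr}Z\ge S\,e^{-L/2}\frac{(L/2)^m}{m!}.
$$
Counting polynomials of degree at most $m$ gives $\operatorname{rank}Z\le\binom{d+1+m}m\le(3d)^m/m!$. Since $(\operatorname{tr}Z)^2\le\operatorname{rank}(Z)\|Z\|_2^2$,
$$
S\le e^L\,m!\,(12d/L^2)^m\le e^L3^{-m}\le e^{L+1-L^2/(36d)}.
$$

*Case $\kappa=(1+b)/2$.* Classify $i$ by the pair of classes from Lemma 1 that contains $(k_i,q_i)$. Let $x_i,y_i$ be the rescaled vectors and $z_i=(x_i+y_i)/2$, so that $\|z_i\|^2\le L$. Then
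$$
P_{ij}P_{ji}=P_{ii}P_{jj}\,e^{-\langle x_i-x_j,\,y_i-y_j\rangle}\ge P_{ii}P_{jj}\,e^{-\|z_i-z_j\|^2}.
$$
By the arithmetic–geometric mean inequality,
$$
\sum_{i,j}P_{ii}P_{jj}\,e^{-\|z_i-z_j\|^2/2}\le\sum_{i,j}\sqrt{P_{ii}P_{ij}\cdot P_{jj}P_{ji}}\le S.
$$
Let $f(\omega)=S^{-1}\sum_jP_{jj}e^{\mathrm i\langle\omega,z_j\rangle}$, and let $\varphi_t$ be the density of $N(0,t\,\mathrm{Id})$ on $\mathbb R^d$. The last inequality says that $\int|f|^2\varphi_1\le1/S$. For $0<u<1$, Cauchy–Schwarz gives
$$
e^{-(1-u)L}\le\Big(\int f\varphi_{1-u}\Big)^2\le\frac1S\int\frac{\varphi_{1-u}^2}{\varphi_1}=\frac{(1-u^2)^{-d/2}}S.
$$
Taking $u=L/(2d)\le1/2$ yields $S\le e^{L-uL+du^2}=e^{L-L^2/(4d)}$. ∎

## C Proofs from Section 2.2

**Proof of Lemma 3.** Draw independent copies $\gamma^1,\dots,\gamma^D$ of $\gamma$. Form the tokens $(k_i,v_i(\gamma^j)e_j)$ for $i\in[N]$ and $j\in[D]$. Repeat each of them $\lfloor n/(DN)\rfloor\ge100$ times. To reach exactly $n$ tokens, give some of them one more copy with value zero. Coordinate $j$ of the attention output is then $\langle P(q),v(\gamma^j)\rangle/D$, divided by a number in $[1,1.01]$.

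Let $\sigma(q,j)$ be the sign of coordinate $j$ of the estimate, and let $j$ be uniform in $[D]$. If the error is at most $\varepsilon$, then at most $0.011D$ coordinates have error $\Delta/(1.01D)$ or more. So (1) and (4) give
$$
\Pr\big[\sigma(q,j)\ne\operatorname{sgn}\langle\theta_q,\gamma^j\rangle\big]\le\tfrac13+0.011+0.05<0.4.
$$

Suppose the algorithm keeps at most $m\le DN$ tokens. Then $\sigma$ is the sign of a linear combination of $m$ of the $DN$ fixed functions $(q,j)\mapsto\mathbf 1[j=j']\,e^{\rho\langle k_i,q\rangle}$. By Fact 1, $\sigma$ is always within disagreement $0.01$ of a member of one fixed family $\Sigma$, with $|\Sigma|\le\binom{DN}me^{O(m)}$.

Let $\chi(x)$ be $50x$ clipped to $[-1,1]$. For $\sigma'\in\Sigma$, put
$$
F_{\sigma'}(\gamma^1,\dots,\gamma^D)=\mathbb E_{q,j}\,\sigma'(q,j)\,\chi(\langle\theta_q,\gamma^j\rangle).
$$
A standard Gaussian lies in $[-0.02,0.02]$ with probability less than $0.02$. Therefore
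$$
\mathbb E\max_{\sigma'\in\Sigma}F_{\sigma'}\ge1-2\cdot0.41-0.02=0.16.
$$
Each $F_{\sigma'}$ is odd, so it has mean zero. By Cauchy–Schwarz and the bound on $\mathbb E\,\theta_q\theta_q^\top$, it is $50/\sqrt{Dr}$-Lipschitz. Fact 2 now gives $\log|\Sigma|=\Omega(Dr)$.

With $x=m/(Dr)$, this implies $x\log(1/x)+O(x\log(2N/r))=\Omega(1)$. Hence $x=\Omega(1/\log(2N/r))$.

For a data structure that stores $M$ bits, condition on all its random coins. Then $\sigma$ lies in a fixed family of size $2^M$, and the same comparison gives $M=\Omega(Dr)$. ∎

**Verification of Lemma 3 for Section 2.2.2.** For $q=(g,E)$, let
$$
U(q)=2^{-h}\sum_{\text{nonmatching }x}e^{\langle x,y_q\rangle-\ell}.
$$
We bound its expectation over the random words. By (6) and (9), the keys with $g'\ne g$ contribute at most $N2^{-h}e^{\Gamma-\ell}\le\delta$.

For a key $(g,z)$, each coordinate with $z_i\notin E_i$ has $t$ letters that are independent of $y_q$. By (6), that coordinate contributes a factor at most $e^{(4/B-1)t}\le A^{-2}$. So the nonmatching keys of group $g$ contribute at most
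$$
2^{-h}(2+A\cdot A^{-2})^h-1\le e^{\delta/2}-1\le\delta.
$$
Fix words for which $\mathbb E_qU(q)\le2\delta$.

Define three vectors in $\mathbb R^N$:
$$
u_q=2^{-h/2}\big(e^{\langle x,y_q\rangle-\ell}\big)_x,\qquad
u'_q=2^{-h/2}\mathbf 1_{\{g\}\times E},\qquad
\theta_q=e_g\otimes\bigotimes_{i=1}^h\frac{\mathbf 1_{E_i}-\frac2A\mathbf 1}{\sqrt{2-4/A}}.
$$
Then $P(q)=2^{-h/2}u_q/(1+U(q))$, and $u'_q$ and $\theta_q$ are unit vectors.

The factors of $\theta_q$ are independent. By symmetry, each of the last $h$ factors has second moment $\Pi/(A-1)$, where $\Pi$ is the projection onto $\mathbf 1^\perp$. So we may take $r=G(A-1)^h\ge(1-\delta)N$.

No inner product exceeds $\ell$, so $\|u_q-u'_q\|^2\le U(q)$. Also $\langle u'_q,\theta_q\rangle=(1-2/A)^{h/2}\ge1-2\delta$. Thus $\mathbb E\|u_q-\theta_q\|^2=O(\delta)$.

The vector $\gamma'=v(\gamma)/\sqrt\delta$ has independent centered coordinates of variance at most $1$, and $\mathbb E(\gamma_i-\gamma_i')^2\le\delta\,\mathbb E\gamma_i^4=3\delta$. Hence
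$$
\langle u_q,\gamma'\rangle-\langle\theta_q,\gamma\rangle=\langle u_q-\theta_q,\gamma'\rangle+\langle\theta_q,\gamma'-\gamma\rangle
$$
has mean square $O(\delta)$. With probability at least $0.98-O(\delta)\ge0.95$, three events hold together: this difference is at most $0.01$ in absolute value, $|\langle\theta_q,\gamma\rangle|\ge0.02$, and $U(q)\le1$. They imply the event in (4) with $\Delta=\sqrt\delta\,2^{-h/2}/200$. ∎

## D Proofs from Section 3.1

**Proof of Lemma 4.** The quantity $\sum_j(s_j/s_1)^p$ is continuous in $p$, so (2) holds at the infimum.

For the lower bound, take $e^w=1.1$ and $x_j=-y_j=\sqrt{2w}\,e_j$ for $j\in[8]$. After scaling, the kernel has diagonal entries $1$ and off-diagonal entries $1.21$. Its singular values are $9.47$ once and $0.21$ seven times. Since $1+7(0.21/9.47)^{1.11}>1.1$, inequality (2) fails for all $p\le1.11$.

For the upper bound, let $p=p_0$, and let $T$ be a kernel of width $w$ with $s_1(T)=1$. Below, $\circ$ is the entrywise product, exponentials are entrywise, and scalars stand for constant matrices. Call a matrix *additive* if its entries have the form $f_i+g_j$. Entrywise multiplication by $e^{\mathrm iF}$, with $F$ real and additive, does not change singular values.

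*Step 1: rescaling.* Define positive probability vectors
$$
\mu_i=\frac{((TT^\top)^{p/2})_{ii}}{\|T\|_p^p},\qquad\pi_j=\frac{((T^\top T)^{p/2})_{jj}}{\|T\|_p^p},
$$
and write $\overline F=\sum_{i,j}\mu_i\pi_jF_{ij}$. We claim that every real additive $F$ satisfies
$$
\|T\circ e^F\|_p\ge e^{\overline F}\,\|T\|_p. \tag{10}
$$
By Fact 3, the function $\psi(t)=\log\|T\circ e^{tF}\|_p$ is convex. If $T=U\Sigma V^\top$ is a singular value decomposition, the gradient of $\|\cdot\|_p^p$ at $T$ is $pU\Sigma^{p-1}V^\top$. This gives $\psi'(0)=\sum_i\mu_if_i+\sum_j\pi_jg_j=\overline F$. Now (10) is the inequality $\psi(1)\ge\psi(0)+\psi'(0)$.

*Step 2: two endpoint bounds.* Put $W_{ij}=\sqrt{\mu_i\pi_j}$ and $H_{ij}=\frac12\|y_i+x_j\|^2\le2w$. Then $T=W\circ e^{H-A}$ for a real additive matrix $A$. We have
$$
\|W\circ e^{(H-A)/2}\|_2^2=\overline{e^{H-A}}=\sum_{i,j}\sqrt{\mu_i}\,T_{ij}\sqrt{\pi_j}\le s_1(T)=1. \tag{11}
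$$
Jensen's inequality then gives $\overline A\ge\overline H$.

Let $\bar y=\sum_i\mu_iy_i$ and $\bar x=\sum_j\pi_jx_j$, and define
$$
B_{ij}=H_{ij}+\tfrac12\|(y_i-\bar y)-(x_j-\bar x)\|^2.
$$
The terms $\langle y_i,x_j\rangle$ cancel, so $B$ is additive. Expanding the squares gives
$$
\overline B=2\overline H-\tfrac12\|\bar x+\bar y\|^2\le2\overline A. \tag{12}
$$
For real $s\ge0$, the matrix $e^{s(H-B)}$ is a Gaussian kernel matrix, so its entries are inner products of unit vectors. Thus $W\circ e^{s(H-B)}$ is a product of two matrices of Frobenius norm $1$, and
$$
\|W\circ e^{s(H-B)}\|_1\le1\qquad\text{for all }s\ge0. \tag{13}
$$

*Step 3: interpolation.* Let $\theta=2/p-1$ and $\phi=\pi\theta/2$. Then $\cos\phi=\sin(\pi/p)=1/p$. On the strip $0\le\Re z\le1$ with $z\ne0$, define
$$
\zeta(z)=\frac{\sin\phi}{2\sin(\pi z/2)},\qquad\tau(z)=\frac{\sin\phi}2\tan\frac{\pi z}4,
$$
$$
X(z)=W\circ\exp\Big[\frac{H-(1-z)A-zB}2+\zeta(z)(H-2w)+\tau(z)(2w-B)\Big].
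$$
On the strip, $\Re\zeta\ge0$ and $0\le\Re\tau\le1/2$. Since $H\le2w$, the function $X$ is bounded. On the two boundary lines it behaves as follows.

- If $\Re z=0$, then $z$, $\zeta$ and $\tau$ are purely imaginary. So $\|X(z)\|_2\le1$ by (11).
- If $z=1+\mathrm it$, then $\zeta=\Re\tau=\sin\phi/(2\cosh(\pi t/2))>0$. The exponent equals $(\frac12+\zeta)(H-B)$ plus a purely imaginary additive matrix. So $\|X(z)\|_1\le1$ by (13).

For $\epsilon>0$, the function $(z/(1+z))^\epsilon X(z)$ extends continuously to $z=0$ and obeys the same bounds. Applying Fact 3 and letting $\epsilon\to0$ gives $\|X(\theta)\|_p\le1$, because $1/p=(1-\theta)/2+\theta$.

Finally, $\zeta(\theta)=1/2$ and $\tau(\theta)=(1-\cos\phi)/2=(1-1/p)/2$. Substituting these values gives
$$
X(\theta)=T\circ\exp\big[(A-B/2-w)/p\big].
$$
By (10) and (12), $1\ge\|X(\theta)\|_p\ge e^{-w/p}\|T\|_p$. This is (2). ∎

**Proof of Theorem 4.** Write $p=p^*<2$ and $w=(1+b)\rho/2$. Let $Q_0$ be a finite $\varepsilon/(8\rho)$-net inside the set of admissible queries. Changing every logit by at most $\varepsilon/8$ moves any weighted attention output by at most $\varepsilon/4$. So it suffices to achieve error $\varepsilon/2$ with probability $2/3$ at each point of $Q_0$.

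There are finitely many patterns of success and failure on $Q_0$, so the minimax theorem applies. It therefore suffices to find, for each distribution $\nu$ on $Q_0$, one summary that succeeds with $\nu$-probability at least $2/3$.

Let $\pi_i=\mathbb E_\nu P_i(q)$, and put $T_{qi}=\sqrt{\nu_q}\,P_i(q)/\sqrt{\pi_i}$ for $q$ in the support of $\nu$. Jensen's inequality gives $\mathbb E_\nu(\sum_iP_i(q)f_i)^2\le\sum_i\pi_if_i^2$ for every $f$, so $s_1(T)\le1$. By Lemma 1, $T$ splits into $O(1)$ blocks. Each block is a kernel of width $w$ with operator norm at most $1$. By (2) and the triangle inequality, $\|T\|_p^p\le S$ for some $S=O(e^w)$. Consequently, for every $r\ge1$,
$$
\sum_{j>r}s_j(T)^2\le S\,s_{r+1}(T)^{2-p}\le r\,(S/r)^{2/p}.
$$

Let $\tilde v_i=(v_i,1)\in\mathbb R^{d+1}$, and let $T_i$ be the $i$th column of $T$. Give the vector $z_i=T_i\otimes\tilde v_i/\sqrt{\pi_i}$ probability $\pi_i$. Let $\mathcal U$ be the span of the top $r$ left singular vectors of $T$, or of all of them if there are fewer. The mean squared distance from $z_i$ to $\mathcal U\otimes\mathbb R^{d+1}$ is at most $2\sum_{j>r}s_j(T)^2$. This also bounds the sum of the covariance eigenvalues after the first $r(d+1)$.

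Apply Fact 4 with $m=3r(d+1)$ to obtain a distribution $\hat\pi$ on at most $m$ indices, and set $w_i=\hat\pi_i/\pi_i$. Then
$$
\mathbb E_\nu\Big\|\sum_i(w_i-1)P_i(q)\tilde v_i\Big\|^2=\Big\|\sum_i(\hat\pi_i-\pi_i)z_i\Big\|^2=O\Big(\frac{(S/r)^{2/p}}d\Big).
$$
For a suitable $r=O(e^w\Lambda^{p/2})$, this is at most $\varepsilon^2/192$.

By Markov's inequality, with $\nu$-probability at least $2/3$, the numerator $\sum_iw_iP_i(q)v_i$ is within $\varepsilon/8$ of $\operatorname{Attn}(q)$ and the denominator $\sum_iw_iP_i(q)$ is within $\varepsilon/8$ of $1$. Their ratio then has error at most $(\varepsilon/4)/(1-\varepsilon/8)\le\varepsilon/2$. The summary has at most $m=O(de^w\Lambda^{p/2})$ tokens. ∎

## E Proofs from Section 3.2

**Proof of Theorem 5.** We keep the reductions and the notation $\delta,\Gamma$ of Section 2.2. Constants may now depend on $p$.

*A symmetric violating matrix.* Since $p<p^*$, some kernel $T_0$ of some width $w_0$ violates (2). Its tensor power $T_0^{\otimes u}$ has width $uw_0$ and violates (2) by a factor exponential in $u$. Group its rows, and its columns, by the multiset of their $u$ indices. This gives $u^{O(1)}$ blocks, each of operator norm at most $s_1(T_0)^u$. By the triangle inequality, for large $u$ some block $T$ violates (2) with $w=uw_0$. Fix this block, with column set $\mathcal X$ and row set $\mathcal Y$.

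The permutations of $[u]$ preserve $T$ and act transitively on $\mathcal X$ and on $\mathcal Y$. The scalings and the vector norms are constant on each of these sets. So we may take $T_{yx}=e^{\langle y,x\rangle}$, where $\langle y,x\rangle\le2w-\|x\|\|y\|$. The violation forces $\operatorname{rank}T\ge2$, so the norms are nonzero. Rescaling $x$ and $y$ by reciprocal factors, we arrange that
$$
\|x\|^2=\|y\|^2=\alpha,\qquad-\alpha\le\langle y,x\rangle\le2w-\alpha.
$$

Let $M$ be $T$ divided by its common row sum. View it as an operator $L_2(\mathcal X)\to L_2(\mathcal Y)$ for the uniform probability measures. Its column sums are also equal, so its norm is $1$. Its nonzero singular values $\lambda_j$ therefore satisfy $\sum_j\lambda_j^p=e^{w+\tau}$ for some $\tau>0$. By the Perron–Frobenius theorem and the rank bound, $0<\lambda_2<1$.

*A large singular space.* For $h\ge1$, choose integers $h_j\ge0$ with sum $h$ and $h_j=h\lambda_j^pe^{-w-\tau}+O(1)$. Then $\lambda=\prod_j\lambda_j^{h_j}$ is a singular value of $M^{\otimes h}$, and $\lambda=e^{-\mu h+O(1)}$ for a constant $\mu>0$. Its multiplicity $r_0$ is at least $h!/\prod_jh_j!$. Stirling's formula gives
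$$
r_0\lambda^p\ge e^{h(w+\tau)}(2h)^{-O(1)}. \tag{14}
$$
Let $f_1,\dots,f_{r_0}$ be an orthonormal basis of the right singular space. The functions $f'_l=M^{\otimes h}f_l/\lambda$ form an orthonormal basis of the left one. Both spaces are invariant under a transitive group, so their projections have constant diagonal:
$$
\sum_lf_l(x)^2=\sum_lf'_l(y)^2=r_0\qquad\text{for all }x\in\mathcal X^h,\ y\in\mathcal Y^h. \tag{15}
$$

*Construction.* Let $H=C_1\sqrt h$, where the constant $C_1$ ensures $2|\mathcal X|^he^{-H^2/2}\le\delta$ for all $h\ge1$. Let $\Delta=\lambda/(100H)$. Take the largest $h\ge1$ with $\varepsilon\le\Delta/(10\sqrt d)$. If there is none, then $\Lambda=O(1)$ and (8) suffices. Otherwise
$$
\lambda=\Theta\big(\sqrt{h/\Lambda}\big),\qquad h=O(1+\log\Lambda).
$$
By the choice of $c$ and $C_0$, we may assume that $h/\rho$ is smaller than any given constant.

Put $\ell=\lfloor L-hw\rfloor\ge L/2$ and $G=\lfloor\delta e^{\ell-\Gamma}\rfloor\ge1$. Take words $\xi_g$ satisfying (7). The key vectors are the concatenations $(\xi_g,x)$ with $x\in\mathcal X^h$, and the query vectors are $(\xi_g,y)$ with $y\in\mathcal Y^h$. They use $d/2+O(h)\le d-3$ coordinates. Since $\kappa<1$, the number of keys is $N=G|\mathcal X|^h\le e^\rho$.

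*Verifying the inner products.* Let $\beta=L-\rho-hw+h\alpha$, which is negative because $\kappa<1$. The squared norms are $\ell+h\alpha\le\rho-|\beta|$. Every logit is at most
$$
\ell+h(2w-\alpha)+\beta\le2L-\rho=b\rho.
$$
Every logit is at least $-h\alpha+\beta=(\kappa-1)\rho-hw$. This is at least $a\rho$, because $\kappa-1=(b-1)/2>a$ in the balancing regime. So (5) holds.

*Constructing the values.* For independent standard Gaussians $\gamma_{g,l}$, put
$$
F_g=r_0^{-1/2}\sum_l\gamma_{g,l}f_l,\qquad F'_g=r_0^{-1/2}\sum_l\gamma_{g,l}f'_l.
$$
By (15), every value of these functions is standard Gaussian. Moreover $F'_g(y)=\langle\theta_{g,y},\gamma\rangle$ for unit vectors $\theta_{g,y}$ with second moment $\mathrm{Id}/r$, where $r=Gr_0\le N$.

Call $g$ *good* if $\max_x|F_g(x)|\le H$. This has probability at least $1-\delta$. Give the key $(\xi_g,x)$ the value $F_g(x)/H$ if $g$ is good, and zero otherwise.

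At the query $q=(\xi_g,y)$, the key $(\xi_{g'},x)$ has attention weight $\omega_{gg'}M^{\otimes h}(y,x)$, where $\sum_{g'}\omega_{gg'}=1$ and $1-\omega_{gg}\le U_g$. Hence
$$
\frac H\lambda\langle P(q),v(\gamma)\rangle=\sum_{g'\text{ good}}\omega_{gg'}F'_{g'}(y).
$$
By (7) and Cauchy–Schwarz, the mean absolute difference between this sum and $F'_g(y)$ is at most $2\delta+\sqrt\delta$. With probability at least $0.98-O(\sqrt\delta)\ge0.95$, the difference is at most $0.01$ and $|F'_g(y)|\ge0.02$. This proves (4) with our $\Delta$.

Lemma 3 now applies with $D=d$ and $\log(2N/r)=O(h)$. By (14),
$$
\mathbf{OPT}=\Omega\Big(\frac{dGr_0}h\Big)
=\Omega\big(d\,e^{L-hw-\Gamma}\,\lambda^{-p}\,e^{h(w+\tau)}(2h)^{-O(1)}\big)
=\Omega\big(d\,\Lambda^{p/2}e^{L-\Gamma}\big),
$$
since $e^{h\tau}$ absorbs the powers of $h$. The same lemma gives the bound in bits. ∎
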